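# Maximum likelihood registration without smoothing: a dichotomy for linear warping families

Claude

*Autonomous unpublished manuscript*

## Summary

Likelihood methods for a sample of curves $X(t)=Z\{W(t)\}$ integrate out the warping process $W$, but they confine the structural mean $E\{Z(t)\}$ to a compact class or a finite-dimensional space. This article determines when that restriction can be dropped. Each curve is observed with normal errors at a fixed number $m\ge2$ of independent random times, and $Z$ is Gaussian of finite rank. The process $W$ is linear in a vector of random effects that has a density, and it is nondegenerate at almost every time. The likelihood is maximised over all measurable mean and component functions obeying a fixed bound, while the error variance and the warping law range over compact sets. The estimator is shown to be strongly consistent, up to observational equivalence, if $\{W(s),W(t)\}$ has a bivariate density for almost all $(s,t)$. Otherwise it is inconsistent at every true parameter whose mean lies strictly within the bound. Thus a random shift leads to overfitting, whereas a random shift combined with a random change of speed does not. The proof rests on a new weak continuity theorem, derived from the inverse theorem for the Gowers norms, and gives no rate of convergence.

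*Some key words:* Curve registration; Gowers norm; Self-regularisation; Sparse functional data; Time warping; Young measure.

## 1 Introduction

Individuals in a longitudinal study tend to pass through the same stages at different ages and different speeds. Their trajectories can be written as $X(t)=Z\{W(t)\}$, where the increasing process $W$ converts calendar time into an internal time. Interest then centres on the structural mean $\mu=E(Z)$ of Kneip & Gasser (1992) and on the variation of $Z$ around it. When only a few noisy measurements are taken per individual, the curves cannot be aligned one at a time.

Rønn (2001) dealt with this difficulty for random shifts by integrating them out of the likelihood, and Gervini & Gasser (2005) did the same for warps with several parameters. The latter authors noticed that the likelihood involves no bandwidth and that its estimating equation appears to smooth the data by itself. However, they judged the space of all continuous functions too large. Their consistency theorem places $\mu$ in a set that is compact in the supremum norm, for a model with a common grid, a known warping law and no amplitude variation. This leaves open whether integrating out the warps really can take the place of smoothing.

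Later work has kept some form of regularisation. Allassonnière et al. (2007) and Gervini & Carter (2014) maximise over finite-dimensional spaces. Bigot & Gadat (2010) obtain nearly minimax rates for shifted curves by wavelet thresholding. For the related problem of regression with Berkson errors, Schennach (2013) uses a sieve. The method of Chakraborty & Panaretos (2021) needs no penalty, but its consistency requires amplitude variation of rank one, increasingly dense grids, and presmoothing when there is noise. Unpenalised maximum likelihood is known to work for mixing distributions (Kiefer & Wolfowitz, 1956), where it also limits the complexity of the fit (Polyanskiy & Wu, 2020; Han et al., 2026). There the likelihood is linear and weakly continuous in the unknown. In registration the unknown function is evaluated at $m$ points driven by a few common random effects, and both properties are lost.

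We settle the question for randomly timed observations and warps that are linear in their random effects. The estimator, subject to no smoothness restriction, is consistent exactly when two warped times have a joint density. Only pairs matter, although $m$ may be much larger than the number of random effects. For bounded functions the result covers joint estimation of the mean, the amplitude components, the error variance and the warping law, the last two within compact sets. The sufficiency part also holds for warps that are only conditionally linear.

The main tool is a theorem on weak limits of products of $m$ oscillating functions. It belongs to the theory of compensated compactness (Tartar, 1979), in which the role of resonances for three factors was established by Joly et al. (1995). To handle any number of factors we adapt the regularity and counting method of Green & Tao (2010), using deep results of Green et al. (2012) and Green & Tao (2012).

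The estimator and the warping families are defined in §§2 and 3. The main theorem is stated in §4 and applied to a growth model in §5. Its limitations are discussed in §6, and it is proved in the Appendix.

## 2 The maximum likelihood estimator

Fix $m\ge2$ and $q\ge0$. For $i=1,\dots,n$ and $j=1,\dots,m$ we observe $t_{ij}$ and

$$x_{ij}=\mu\{W_i(t_{ij})\}+\sum_{k=1}^q\xi_{ik}\phi_k\{W_i(t_{ij})\}+\sigma\varepsilon_{ij}.\tag{1}$$

The times $t_{ij}$ have a common positive density on a compact interval $T$. The $\xi_{ik}$ and $\varepsilon_{ij}$ are standard normal, and the law of the warps is indexed by $\pi\in\Pi$, as described in §3. All these random elements are independent. This is the variance-component model of Gervini & Gasser (2005) with normal scores, whose scales are absorbed in the $\phi_k$.

Put $y=(\mu,\phi_1,\dots,\phi_q)^\top$, $\bar\xi=(1,\xi_1,\dots,\xi_q)^\top$ and $\gamma=(y,\sigma,\pi)$. Write $t_i$ and $x_i$ for the vectors of times and responses of individual $i$, and $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The conditional density of one curve and the log-likelihood are

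$$f(x|t;\gamma)=E_\pi\prod_{j=1}^m\varphi_\sigma\big[x_j-\bar\xi^\top y\{W(t_j)\}\big],\qquad L_n(\gamma)=\frac1n\sum_{i=1}^n\log f(x_i|t_i;\gamma),$$

where the expectation is over $\xi$ and $W$. The parameter space $\mathcal M$ is one of the following.

**S1.** The function $y$ is any Borel map from $\mathbb R$ to $[-M,M]^{q+1}$, with $M<\infty$. Also $\sigma\in[\sigma_1,\sigma_2]\subset(0,\infty)$ and $\pi\in\Pi$.

**S2.** Here $q=0$, $\sigma$ is known, $\pi\in\Pi$, and $\mu$ is any real Borel function. We put $M=\infty$.

The true parameter $\gamma_0=(y_0,\sigma_0,\pi_0)$ belongs to $\mathcal M$, and $y_0$ is bounded. Since $f$ is bounded, so is $L_n$ from above. We call $\hat\gamma_n\in\mathcal M$ a maximum likelihood estimator if

$$L_n(\hat\gamma_n)\ge\sup_{\mathcal M}L_n-o(1).\tag{2}$$

Such sequences always exist. By Lusin's theorem the supremum is unchanged if $y$ is required to be continuous. Hence S2 includes maximisation over all continuous functions.

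No estimator can distinguish between members of the identified set

$$\mathcal I=\{\gamma\in\mathcal M: f(x|t;\gamma)=f(x|t;\gamma_0)\text{ almost everywhere}\}.$$

For instance, rotating the components $\phi_k$ leaves $f$ unchanged. We therefore measure the distance from $\hat\gamma_n$ to $\mathcal I$, using

$$d(\gamma,\gamma')=\int\min(|y-y'|,1)\,d\rho+|\sigma-\sigma'|+\|\pi-\pi'\|_{\rm TV}.$$

Here $\rho$ is the true distribution of $W_1(t_{11})$. Under S1, convergence of the first term is equivalent to convergence in $\mathcal L^2(\rho)$.

## 3 Warping model

We consider warps of the form

$$W(t)=g(t,\theta,\zeta)=g_0(t,\zeta)+\theta^\top\psi(t,\zeta).\tag{3}$$

The functions $g_0$ and $\psi$ are known, measurable, and continuous in $t$. The random effect $\theta$ lies in $\mathbb R^p$ and $\zeta$ lies in a Polish space. The set $\Pi$ consists of mutually absolutely continuous laws of $(\theta,\zeta)$ and is compact in total variation. Under each of them $\theta$ has a conditional Lebesgue density given $\zeta$, which need not be smooth. A single known law is allowed. So are truncated normal laws on a fixed region whose means and positive definite covariances range over a compact set.

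We call the family *linear* if $\zeta$ is absent, $g_0$ is strictly increasing, and $\psi(t)\neq0$ for almost every $t$. The decisive property is the following.

**Condition R.** For almost every $\zeta$, the vectors $\psi(s,\zeta)$ and $\psi(t,\zeta)$ are linearly independent for almost all $(s,t)\in T^2$.

For a linear family, Condition R says that $\{W(s),W(t)\}$ has a bivariate density for almost all $(s,t)$. Equivalently, no line through the origin contains $\psi(t)$ for a set of $t$ of positive measure.

Condition R fails whenever $p=1$, in particular for shifts. It holds for $W(t)=t+\theta_1+\theta_2t$. For spline warps with fixed endpoints, take $g_0(t)=t$ and let $\psi$ consist of the B-splines that vanish at both ends of $T$, with at least one interior knot. For linear splines the condition fails, because only one of these functions is nonzero on the first knot interval. For degree two or more it holds, because on each knot interval at least two of them are linearly independent polynomials.

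The variable $\zeta$ brings in nonlinear models. If $V$ is any continuous, strictly increasing random map of $[0,1]$ onto itself, then

$$W=V+V(1-V)(\theta_1+\theta_2V)$$

satisfies Condition R with $\zeta=V$, however small the support of $\theta$. So does cubic Hermite interpolation through random landmarks $\zeta$, if the slopes $\theta$ at the landmarks and endpoints have a conditional density.

## 4 Asymptotics

**Theorem 1.** *Assume model (1) with $m\ge2$, parameter space S1 or S2, and a warping family as in §3.*

(i) *(Consistency). If Condition R holds then, with probability one, every sequence satisfying (2) has $d(\hat\gamma_n,\mathcal I)\to0$. Moreover, $\sigma=\sigma_0$ throughout $\mathcal I$.*

(ii) *(Inconsistency). Suppose that the family is linear, that Condition R fails, and that $\sup|\mu_0|<M$. Then there is a constant $c>0$ such that, with probability one, every sequence satisfying (2) has $\liminf d(\hat\gamma_n,\mathcal I)\ge c$.*

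In particular, under Condition R the structural mean is estimated consistently whenever it is identifiable in $\mathcal M$.

Part (i) uses (2) only through $\liminf\{L_n(\hat\gamma_n)-L_n(\gamma_0)\}\ge0$. Under S1 the expected log-likelihood is continuous in $d$, by (5) and (11) below. Part (i) therefore also applies to maximisers over any increasing sequence of sieves with dense union, no matter how fast they grow.

To see what separates the two cases, consider a candidate mean that oscillates rapidly. It can affect the dependence between the observations of a curve when a sum $\sum_jQ_j\{W(t_j)\}$ does not depend on the random effects. For shifts this is true of $W(t_1)-W(t_2)$ for every individual. A single high frequency can then be tuned to the errors of the whole sample.

Such relations also exist under Condition R. For affine warps and $m\ge3$,

$$\sum_{j=1}^mc_jW(t_j)^{m-2}=0,\qquad c_j=\prod_{l\ne j}(t_j-t_l)^{-1}.$$

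The functions $\exp(\mathrm ikc_ju^{m-2})$ tend weakly to zero as $k\to\infty$, yet their product at the warped times equals one. Weak continuity thus fails at every grid of distinct times, which blocks the argument of Kiefer & Wolfowitz. But the coefficients $c_j$ now change from one individual to another. Theorem 2 in the Appendix shows that only polynomial relations matter, and that any sequence of candidates has a subsequence that exploits only countably many. Under Condition R these affect a null set of grids. On all other grids, oscillation acts like extra independent noise, which is ruled out by pairs of observations taken close together.

## 5 Application: growth curves with random timing and speed

Let $W(t)=e^{\beta}(t+\alpha)$, where $\alpha$ and $\beta$ are independent and have known nondegenerate normal laws. This form of time transformation is used in the growth model of Cole et al. (2010), where the mean is a spline. It is a linear family satisfying Condition R, with $g_0(t)=t$, $\psi(t)=(1,t)^\top$ and $\theta=(\alpha e^\beta,e^\beta-1)^\top$.

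Here the whole law of $Z$ is identifiable under S1. We use the fact that a bounded function is zero almost everywhere if its convolution with a normal density vanishes on a set of positive measure. Let $\Delta$ be the difference of the means of two members of $\mathcal I$, and put $\tilde\Delta(u)=E\Delta(e^\beta u)$. Then $E\tilde\Delta(t+\alpha)=0$ on $T$, so $\tilde\Delta=0$ almost everywhere. The same fact, applied on each half-line in the variable $\log|u|$, gives $\Delta=0$.

Next let $\Delta(u,v)$ be the difference of the two second-moment functions of $Z$, and put $\tilde\Delta(u,v)=E\Delta(e^\beta u,e^\beta v)$. Comparing $E(x_1x_2|t)$ gives $E\tilde\Delta(s+\alpha,t+\alpha)=0$ for almost all $(s,t)\in T^2$. Arguing along lines parallel to the diagonal, we find that $\tilde\Delta=0$ almost everywhere in a strip around the diagonal. Arguing along rays from the origin then gives $\Delta=0$ almost everywhere.

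Theorem 1(i) now yields, almost surely and for every $m\ge2$,

$$\hat\mu\to\mu_0\ \text{ in }\mathcal L^2(\rho),\qquad \sum_k\hat\phi_k\otimes\hat\phi_k\to\sum_k\phi_{0k}\otimes\phi_{0k}\ \text{ in }\mathcal L^2(\rho\otimes\rho),\qquad\hat\sigma\to\sigma_0.$$

No smoothness is assumed of the true functions or imposed on the estimates. If the speed effect $\beta$ is removed from the model, Theorem 1(ii) applies and $\hat\gamma_n$ is inconsistent whenever $\sup|\mu_0|<M$.

## 6 Discussion

Without phase variation, an unrestricted mean can interpolate the data. Theorem 1 shows that one linear random effect does not prevent overfitting, while two suitably placed ones do, for any fixed number of observations per curve.

The result has several limits. It gives neither a rate nor uniform convergence, so smoothing may still be useful in finite samples. It concerns near-maximisers of the likelihood and does not show that a particular algorithm finds them. It also uses the randomness of the observation times, and does not cover a common grid.

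Finally, the landmark model implemented by Gervini & Gasser (2005), whose slopes are determined by its knots, is not covered. Its variants in §3 are. Whether bivariate densities suffice for all smooth nonlinear families remains open.

## Appendix

## Technical details

### A.1 Weak limits of products

For uniformly bounded functions, write $a^n\rightharpoonup a$ if $\int a^n\tau\to\int a\tau$ for every integrable $\tau$. A *system* is an $m$-tuple $A=(A_1,\dots,A_m)$ of real affine functions on $\mathbb R^p$ with pairwise linearly independent gradients. A *relation* is a nonzero $m$-tuple $Q$ of real univariate polynomials without constant terms. We say that $A$ *satisfies* $Q$ if $\sum_jQ_j\circ A_j$ is constant.

**Theorem 2.** *Let $m\ge2$. For $j=1,\dots,m$, let $a_j^n:\mathbb R\to\mathbb C$ be measurable and bounded by 1, with $a_j^n\rightharpoonup a_j$. There are a subsequence and a countable set $\mathcal Q$ of relations with the following property. If a system $A$ satisfies no relation in $\mathcal Q$ and $A^n\to A$, then along the subsequence*

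$$\prod_{j=1}^ma_j^n\circ A_j^n\ \rightharpoonup\ \prod_{j=1}^ma_j\circ A_j .$$

We need some standard notions. The norm of Gowers (2001) of a bounded, compactly supported function is given by

$$\|a\|_U^{2^m}=\int_{\mathbb R^{m+1}}\prod_{\omega\in\{0,1\}^m}\mathcal C^{\omega_1+\dots+\omega_m}a(u+\omega^\top h)\,du\,dh,\tag{4}$$

where $\mathcal C$ is complex conjugation. On uniformly bounded functions supported in a fixed interval, it is continuous with respect to the $\mathcal L^1$ distance.

A *nilmanifold* is a quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete cocompact subgroup. Integrals over it refer to its invariant probability measure. A *horizontal character* is a continuous homomorphism $\chi:G\to\mathbb R$ with $\chi(\Gamma)\subset\mathbb Z$. A map into $G$ is *polynomial* if its logarithm is a polynomial with values in the Lie algebra $\mathfrak g$. By the Baker–Campbell–Hausdorff formula, a product of two polynomial maps of bounded degree is polynomial of bounded degree.

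We use two published results.

**Result A** (Green et al., 2012, Theorem 1.3). *Given $m\ge2$ and $\delta>0$, there are $c>0$, a nilmanifold $G/\Gamma$ and a compact set $\mathcal K$ of continuous functions on it, bounded by 1, with the following property. Let $a:\mathbb Z\to\mathbb C$ be bounded by 1 and supported in $\{1,\dots,N\}$. If the sum over $\mathbb Z^{m+1}$ corresponding to (4) is at least $\delta N^{m+1}$, then*

$$\Big|N^{-1}\sum_ka(k)\overline{\Phi(g^kz)}\Big|\ge c$$

*for some $\Phi\in\mathcal K$, $g\in G$ and $z\in G/\Gamma$.*

The original statement gives finitely many nilmanifolds and a Lipschitz bound. We have taken their product and used the Arzelà–Ascoli theorem.

**Result B** (Green & Tao, 2012, Theorem 2.9). *Given a nilmanifold, a continuous function $\Phi$ on it, a degree $D$ and $\delta>0$, there are $C<\infty$ and a finite set of nonzero horizontal characters with the following property. If $h$ is polynomial of degree at most $D$ and*

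$$\Big|N^{-1}\sum_{k=1}^N\Phi\{h(k)\Gamma\}-\int\Phi\Big|>\delta,$$

*then for one of these characters $\chi\{h(k)\}=\sum_l\alpha_l\binom kl$, with $N^l\operatorname{dist}(\alpha_l,\mathbb Z)\le C$ for all $l\ge1$.*

This form follows by taking as filtration the lower central series with each term repeated $D$ times, and approximating $\Phi$ by a Lipschitz function.

The first lemma is the usual generalised von Neumann inequality.

**Lemma 1.** *Let $I$ be a compact interval, $A$ a system and $\tau$ a smooth, compactly supported function on $\mathbb R^p$. There is a constant $C$ such that*

$$\Big|\int\tau\prod_ja_j\circ A_j'\Big|\le C\min_j\|a_j\|_U$$

*for all $A'$ near $A$ and all $a_j$ bounded by 2 and supported in $I$.*

*Proof.* By symmetry it suffices to obtain the bound $C\|a_1\|_U$. For $l=2,\dots,m$ choose $d_l$, depending continuously on $A'$, with $d_l^\top\nabla A'_1=1$ and $d_l^\top\nabla A'_l=0$. Put $d_1=d_2$. Replace $\theta$ by $\theta+\sum_lh_ld_l$ and average over $h\in[0,1]^m$. Only $\theta$ in a fixed bounded set contribute.

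Now express $\tau$ by Fourier inversion, noting that its transform is integrable. For each $\theta$ and each frequency, the integral over $h$ has the form

$$\int a_1(u+h_1+\dots+h_m)\prod_{l=1}^mc_l(h)\,dh .$$

Here $u$ and the $c_l$ are bounded, and $c_l$ does not depend on $h_l$. The exponential factor and the indicator involving $h_l$ have been placed in some $c_{l'}$ with $l'\ne l$. View this as an integral over $m$ copies of a circle so long that no wrapping occurs. One application of the Cauchy–Schwarz inequality for each $h_l$ removes all the $c_l$ and leaves a constant times $\|a_1\|_U$. ■

**Lemma 2.** *Given a compact interval $I$ and $\delta>0$, there are a nilmanifold $G/\Gamma$ and a compact set $\mathcal K$ of continuous functions on it, bounded by 1, with the following property. Every $a$ bounded by 1 and supported in $I$ satisfies $\|a-b\|_U\le\delta$ for some*

$$b(u)=1_I(u)\,\Phi\{\exp(uY)z\},\qquad\Phi\in\mathcal K,\ Y\in\mathfrak g,\ z\in G/\Gamma .$$

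*Proof.* We may take $I=[0,1]$. We first show that $\|a\|_U>\delta$ implies $|\int a\bar b|\ge c$ for some $b$ of this form, where $c>0$, the nilmanifold and the compact set depend only on $m$ and $\delta$. By approximation in $\mathcal L^1$ we may assume that $a$ is continuous. Convergence of Riemann sums shows that Result A, with $\delta^{2^m}$ in place of $\delta$, applies to $k\mapsto a(k/N)$ for large $N$. It gives a correlating sequence $\Phi(g^kz)$.

To pass to real time we use the lifting construction of Green et al. (2012, Appendix C). Let $\mathfrak g=\mathfrak g_0=\mathfrak g_1\supset\mathfrak g_2\supset\cdots$ be the lower central series. Let $P$ be the group of maps $h(u)=\exp(\sum_lu^lY_l)$ with $Y_l\in\mathfrak g_l$. The subgroup $P_\Gamma=\{h\in P:h(\mathbb Z)\subset\Gamma\}$ is discrete and cocompact, as shown there. Define $\tilde G=P\rtimes\mathbb R$ by

$$(h,v)(h',v')=\big(h\,h'(\cdot+v),\,v+v'\big),$$

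and put $\tilde\Gamma=P_\Gamma\rtimes\mathbb Z$. The group $\tilde G$ is nilpotent. Indeed, give $u^l\mathfrak g_r$, for $r\ge\max(l,1)$, the weight $2r-l$. Weights are positive and bounded, they add under brackets, and differentiation raises them by one. Thus $\tilde G/\tilde\Gamma$ is a nilmanifold.

The function

$$\tilde\Phi(h,v)=\sin^2(\pi v)\,\Phi\{h(\lfloor v\rfloor-v)\Gamma\}$$

is continuous and right-invariant under $\tilde\Gamma$. It ranges over a compact set when $\Phi$ does. Write $z=z_0\Gamma$ and let $h(u)=\exp(u\log g)z_0$, which lies in $P$. Then

$$b(u):=\tilde\Phi\{(1,Nu)(h,0)\}=\sin^2(\pi Nu)\,\Phi(g^{\lfloor Nu\rfloor}z).$$

By uniform continuity of $a$, the integral $\int_0^1a\bar b$ is half the discrete correlation plus $o(1)$ as $N\to\infty$. This proves the claim.

We finish with the iteration of Trevisan et al. (2009). Start from $b_0=0$. If $\|a-b_r\|_U>\delta$, apply the claim to $(a-b_r)/2$, with $\delta/2$ in place of $\delta$. After multiplication by a constant of modulus one, it gives $b$ with $\int(a-b_r)\bar b\ge c$. Let $b_{r+1}$ be the pointwise projection of $b_r+cb$ onto the unit disc. Then

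$$\|a-b_{r+1}\|_2^2\le\|a-b_r\|_2^2-c^2,$$

so the process stops within $c^{-2}$ steps. The final $b_r$ has the required form on a fixed power of $\tilde G/\tilde\Gamma$, with a function from a fixed compact set. ■

The next lemma is a sequential version of the factorisation in Green & Tao (2012). The norm of a polynomial is its largest coefficient in absolute value.

**Lemma 3.** *Let $Y^n\in\mathfrak g$ and $z^n\in G/\Gamma$. Along a subsequence,*

$$\exp(uY^n)z^n=s^n(u)h^n(u)\Gamma .$$

*Here the continuous maps $s^n:\mathbb R\to G$ converge locally uniformly. The $h^n$ are polynomial maps of bounded degree, with $h^n(0)=1$, into a closed connected subgroup $H$ such that $H/(H\cap\Gamma)$ is a nilmanifold. For every nonzero horizontal character $\chi$ of that nilmanifold, $\|\chi\circ h^n\|\to\infty$.*

*Proof.* Write $z^n=s^n\Gamma$, with $s^n$ convergent along a subsequence. Start with $H=G$ and $h^n(u)=(s^n)^{-1}\exp(uY^n)s^n$.

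Suppose that $\|\chi\circ h^n\|\not\to\infty$ for some nonzero $\chi$. Pass to a subsequence along which $\chi\circ h^n$ converges, and choose $Y$ in the Lie algebra of $H$ with $\chi(\exp Y)=1$. Write

$$h^n=\exp\{(\chi\circ h^n)Y\}\,\tilde h^n$$

and absorb the first factor into $s^n$. The maps $\tilde h^n$ are polynomial of bounded degree, equal 1 at zero, and take values in $\ker\chi$. This subgroup is connected and simply connected. It meets $\Gamma$ in a cocompact subgroup because $\chi(H\cap\Gamma)$ is discrete. Replace $H$ by $\ker\chi$. The dimension has dropped, so the procedure terminates. ■

**Lemma 4.** *Let $G/\Gamma$ be a nilmanifold and let $h^n:\mathbb R^p\to G$ be polynomial of bounded degree. Suppose that for each nonzero horizontal character $\chi$ there are $c_n\to\infty$ such that $c_n^{-1}\chi\circ h^n$ converges to a nonconstant polynomial. Then, for every bounded continuous $\Phi$ on $\mathbb R^p\times G/\Gamma$,*

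$$\Phi\{\theta,h^n(\theta)\Gamma\}\rightharpoonup\int\Phi(\theta,z)\,dz .$$

*Proof.* By the Stone–Weierstrass theorem we may assume that $\Phi$ does not depend on $\theta$.

Let $p=1$. If the conclusion fails, there are an interval $[u_0,u_0+r]$ and $\delta>0$ such that the average of $\Phi(h^n\Gamma)$ over the interval differs from $\int\Phi$ by more than $\delta$ for infinitely many $n$. Fix such an $n$ and apply Result B to $k\mapsto h^n(u_0+rk/N)$. Some character $\chi$ occurs for infinitely many $N$. As $N\to\infty$, its coefficients satisfy $\alpha_l\to0$ and $N^l\alpha_l\to r^l(\chi\circ h^n)^{(l)}(u_0)$ for $l\ge1$. These derivatives are therefore bounded independently of $n$. One character of the finite set serves for infinitely many $n$, which contradicts the hypothesis.

For general $p$, note that there are countably many characters. Choose a direction in which none of the limiting polynomials has identically zero derivative. All of them are then nonconstant on almost every line with that direction. Apply the case $p=1$ on these lines, and use Fubini's theorem and dominated convergence. ■

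*Proof of Theorem 2.* Fix positive integers $R$ and $r$, and put $I=[-R,R]$. Lemma 2 gives

$$b_j^n(u)=1_I(u)\Phi_j^n\{\exp(uY_j^n)z_j^n\},\qquad\|1_Ia_j^n-b_j^n\|_U\le1/r .$$

Pass to a subsequence along which $\Phi_j^n\to\Phi_j$ uniformly and Lemma 3 holds for each $j$. Denote the resulting objects by $s_j^n\to s_j$, $h_j^n$ and $H_j$.

A nonzero horizontal character of $\prod_jH_j/(H_j\cap\Gamma)$ is a nonzero tuple $\chi=(\chi_1,\dots,\chi_m)$ of horizontal characters. By Lemma 3, $c_n=\max_j\|\chi_j\circ h_j^n\|\to\infty$. By a diagonal argument we may assume that, for every such $\chi$, the tuple $c_n^{-1}(\chi_j\circ h_j^n)_j$ converges to a relation $Q^\chi$. Diagonalise also over $R$ and $r$, and let $\mathcal Q$ collect all the relations so obtained. None of these choices involves $A$.

Lemma 4 with $p=1$ gives $b_j^n\rightharpoonup b_j$, where

$$b_j(u)=1_I(u)\int_{H_j/(H_j\cap\Gamma)}\Phi_j\{s_j(u)z\}\,dz .$$

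The functions bounded by 2, supported in $I$ and with Gowers norm at most $1/r$ form a closed convex subset of $\mathcal L^2$. This set is weakly closed, so $\|1_Ia_j-b_j\|_U\le1/r$.

Now let $A^n\to A$ as in the statement, and put $h^n=(h_j^n\circ A_j^n)_j$. For every nonzero $\chi$,

$$c_n^{-1}\chi\circ h^n\to\sum_jQ_j^\chi\circ A_j,$$

and this limit is nonconstant. Apply Lemma 4 on the product nilmanifold to $\Phi(\theta,z)=\prod_j\Phi_j[s_j\{A_j(\theta)\}z_j]$. Since $1_I\circ A_j^n\to1_I\circ A_j$ almost everywhere, we obtain

$$\prod_jb_j^n\circ A_j^n\rightharpoonup\prod_jb_j\circ A_j .$$

Given a smooth, compactly supported $\tau$, take $R$ so large that every $A_j^n$ maps its support into $I$. Replace the factors one at a time and use Lemma 1, both along the sequence and at the limit. This gives

$$\limsup\Big|\int\tau\Big(\prod_ja_j^n\circ A_j^n-\prod_ja_j\circ A_j\Big)\Big|\le2mC/r,$$

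where $C$ does not depend on $r$. Let $r\to\infty$. Such functions $\tau$ are dense in $\mathcal L^1$, so the theorem follows. ■

### A.2 Proof of Theorem 1

Write $f_0=f(\cdot|\cdot;\gamma_0)$. Two elementary facts will be used.

First, Jensen's inequality gives

$$|\log f(x|t;\gamma)|\le C(1+|x|^2),\tag{5}$$

uniformly over parameters whose functions $y$ obey a common bound.

Second, let affine functions $A^n$ converge to a nonconstant affine function $A$. For every Borel function $a$,

$$a\circ A^n\to a\circ A\quad\text{in measure on bounded sets.}\tag{6}$$

This is clear for continuous $a$. The general case follows from Lusin's theorem, because for large $n$ the images under $A^n$ of Lebesgue measure on a ball have uniformly bounded densities.

*Proof of part* (i). With probability one, the empirical distribution of the $(t_i,x_i)$ converges weakly to their law, and $L_n(\gamma_0)\to E\log f_0$. Fix such an outcome. It suffices to show that every subsequence has a further subsequence along which $d(\hat\gamma_n,\mathcal I)\to0$.

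*Step 1: a generalised limit.* Let $\mathcal V=[-M,M]^{q+1}$, which is the extended real line under S2. Pass to a subsequence with $\hat\sigma_n\to\sigma_*$ and $\hat\pi_n\to\pi_*$. By compactness of Young measures (Ball, 1989), we may also assume that there is a measurable family $(\nu_u)$ of probability measures on $\mathcal V$ such that

$$K\{\hat y_n(u)\}\rightharpoonup\int K\,d\nu_u\qquad\text{for every continuous }K\text{ on }\mathcal V .$$

With the convention $\varphi_\sigma(\pm\infty)=0$, define the subprobability density

$$f_*(x|t)=E_{\pi_*}\prod_{j=1}^m\int\varphi_{\sigma_*}(x_j-\bar\xi^\top v)\,\nu_{W(t_j)}(dv).$$

Apply Theorem 2 to $a_j^n=K_j\circ\hat y_n$, with the $K_j$ running through a countable dense subset of the unit ball of $\mathcal C(\mathcal V)$. Diagonalisation and uniform approximation give one subsequence and one countable set $\mathcal Q$ that serve for all continuous $K_1,\dots,K_m$.

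*Step 2: the limit fits the data.* Fix a relation $Q$, say with $Q_1$ of degree $k\ge1$. Fix also $t_2,\dots,t_m$ and a value of $\zeta$ for which the independence in Condition R holds. Suppose that $\sum_jQ_j\{g(t_j,\theta,\zeta)\}$ is constant in $\theta$ both for $t_1=s$ and for $t_1=s'$. Subtracting and comparing terms of degree $k$ gives $\psi(s,\zeta)=\pm\psi(s',\zeta)$. By Condition R, the set of such values of $t_1$ is null.

By Fubini's theorem there is therefore a null set $N\subset T^m$ with the following property. For $t\notin N$ and almost every $\zeta$, the functions $\theta\mapsto g(t_j,\theta,\zeta)$ form a system that satisfies no relation in $\mathcal Q$.

Let $(t^n,x^n)\to(t,x)$ with $t\notin N$. For fixed $\xi$, the functions $v\mapsto\varphi_{\hat\sigma_n}(x_j^n-\bar\xi^\top v)$ converge uniformly on $\mathcal V$. Use Step 1, with the conditional density of $\theta$ given $\zeta$ under $\pi_*$ as test function. Then integrate over $\zeta$ and $\xi$ by bounded convergence, and use $\|\hat\pi_n-\pi_*\|_{\rm TV}\to0$. The result is

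$$f(x^n|t^n;\hat\gamma_n)\to f_*(x|t).$$

By the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11), the empirical distribution of the numbers $f(x_i|t_i;\hat\gamma_n)$ converges weakly to the true law of $f_*(x_1|t_1)$. The logarithm is upper semicontinuous and bounded above on their range. Hence

$$E\log f_*\ge\limsup L_n(\hat\gamma_n)\ge E\log f_0 .$$

The information inequality gives $f_*=f_0$ almost everywhere. Under S2 this also shows that $\nu_u$ has no mass at infinity for $\rho_*$-almost every $u$. Here $\rho_*$ is the law of $W_1(t_{11})$ under $\pi_*$. It is equivalent to $\rho$, and both have Lebesgue densities.

*Step 3: the limit is a function.* Put

$$a_{\omega,\xi}(u)=\int\exp(\mathrm i\omega\bar\xi^\top v)\,\nu_u(dv).$$

Under $f_*$, the difference between the responses at times $s$ and $t$ has characteristic function

$$e^{-\sigma_*^2\omega^2}E_{\pi_*}\big[a_{\omega,\xi}\{W(s)\}\overline{a_{\omega,\xi}\{W(t)\}}\big].$$

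The same formula holds under $f_0$, with $\sigma_0$, $\pi_0$ and a function of modulus one. The two expressions agree for almost all $(s,t)$. For almost every $t$, let $s\to t$ through values at which they agree, and apply (6). Integrating over $t$ gives

$$E\int|a_{\omega,\xi}(u)|^2\rho_*(du)=e^{-c\omega^2},\qquad c=\sigma_0^2-\sigma_*^2.\tag{7}$$

The left side is at most one, so $c\ge0$. Under S2 we already have $c=0$. Under S1, if $c>0$ then (7) implies

$$\int e^{c\omega^2/2}|a_{\omega,\xi}(u)|^2d\omega<\infty$$

for almost all $(u,\xi)$. The law of $\bar\xi^\top v$ under $\nu_u$ would then have an analytic density, which is impossible because its support is compact. Thus $c=0$.

Now (7) gives $|a_{\omega,\xi}(u)|=1$ almost everywhere, so $\bar\xi^\top v$ is degenerate under $\nu_u$ for almost all $(u,\xi)$. The vectors $\bar\xi$ in any set of full probability span $\mathbb R^{q+1}$. Hence $\nu_u$ is a point mass at some $y_*(u)$ for $\rho$-almost every $u$, and $\gamma_*=(y_*,\sigma_0,\pi_*)\in\mathcal I$.

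Let $K$ be the arctangent of any coordinate. The weak convergence of $K\circ\hat y_n$ and of $K^2\circ\hat y_n$ gives $\int(K\circ\hat y_n-K\circ y_*)^2d\rho\to0$. Therefore $d(\hat\gamma_n,\gamma_*)\to0$. Finally, (7) applied to any member of $\mathcal I$ shows that its error variance is $\sigma_0^2$. ■

*Proof of part* (ii). We construct perturbations of $\mu_0$ that raise $L_n$ by a fixed amount, and then show that parameters near $\mathcal I$ cannot do so. Write $E_i$ for conditional expectation given $(t_i,x_i)$ under $\gamma_0$, and put $w_{ij}=g(t_{ij},\theta_i)$.

*Step 1: an expansion.* Let $B$ be a function bounded by a constant $b\ge2$. Let $\gamma_\eta$ be $\gamma_0$ with $\mu_0$ replaced by $\mu_0+\eta\sigma_0B$. It belongs to $\mathcal M$ for all $\eta>0$ below a threshold that depends only on $b$ and $\gamma_0$. With $B_i=\{B(w_{ij})\}_j$,

$$\frac{f(x_i|t_i;\gamma_\eta)}{f_0(x_i|t_i)}=E_i\exp\big(\eta\,\varepsilon_i^\top B_i-\eta^2|B_i|^2/2\big).$$

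For $0\le\eta\le1$, the third derivative of the logarithm of this expression is bounded in absolute value by $C_bE_i\exp(C_b|\varepsilon_i|)$. This follows by differentiating and applying Jensen's inequality to the denominators. The bound, which we call $D_i$, is integrable and does not depend on $B$. Taylor's formula gives

$$\log\frac{f(x_i|t_i;\gamma_\eta)}{f_0(x_i|t_i)}\ge\eta E_i(\varepsilon_i^\top B_i)+\frac{\eta^2}2\Big[E_i\{B_i^\top(\varepsilon_i\varepsilon_i^\top-I)B_i\}-\{E_i(\varepsilon_i^\top B_i)\}^2\Big]-\eta^3D_i.\tag{8}$$

This holds for all $B$ simultaneously, so $B$ may be chosen after seeing the data.

*Step 2: oscillations with prescribed signs.* Since Condition R fails, $\psi(t)$ lies on a single line through the origin for all $t$ in a set $T_0$ of positive measure. Put $\lambda(t)=|\psi(t)|$, and let $\mathcal A$ be the countable set of atoms of $\lambda(t_{11})$. Rescaling $\psi$ and $\theta$, we may assume that $1\notin\mathcal A$.

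We claim that there are a set $T_1\subset T_0$ of positive measure and a symmetric function $R:T^2\to[0,1]$, positive on $T_1^2$, such that the following holds almost surely. Let $e_{ij}=\pm1$ be any signs with $e_{ij}=1$ whenever $t_{ij}\notin T_1$. Then there is a sequence of functions $B^k$ for which, as functions of $\theta_i$,

$$B^k(w_{ij})\rightharpoonup0,\qquad B^k(w_{ij})^2\rightharpoonup1,\qquad B^k(w_{ij})B^k(w_{il})\rightharpoonup e_{ij}e_{il}R(t_{ij},t_{il})\quad(j\ne l).\tag{9}$$

Suppose first that $\lambda$ is constant on a subset $T_1$ of $T_0$ of positive measure. The numbers $g_0(t_{ij})$ are independent and have no atoms, so they are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem we can let $k\to\infty$ so that $\exp\{\mathrm ikg_0(t_{ij})\}\to e_{ij}$ for all $i,j$. Take $B^k(u)=\sqrt2\cos(ku)$. The Riemann–Lebesgue lemma gives (9), with $R(s,t)$ the indicator that $\psi(s)=\pm\psi(t)$.

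Otherwise $T_1=\{t\in T_0:\lambda(t)\notin\mathcal A\}$ has positive measure. Let $J=\{(i,j):\lambda(t_{ij})\notin\mathcal A\}$. The numbers $\lambda(t_{ij})$ with $(i,j)\in J$ are almost surely algebraically independent over the countable field $\mathbb Q(\mathcal A)$. For $S\subset J$, let $\lambda_S$ and $e_S$ be the products of $\lambda(t_{ij})$ and of $e_{ij}$ over $S$. Take

$$B^k(u)=2^{(1-|J|)/2}\sum_{S\subset J}e_S\cos(k\lambda_Su).$$

By Dirichlet's theorem we can let $k\to\infty$ so that $\exp\{\mathrm ik\lambda_Sg_0(t_{ij})\}\to1$ for all $S,i,j$. The weak limit of $B^k(w_{ij})B^k(w_{il})$ is then

$$2^{-|J|}\sum_{S,S'}e_Se_{S'}\,1\{\lambda_S\psi(t_{ij})=\pm\lambda_{S'}\psi(t_{il})\}.$$

Algebraic independence determines the nonzero terms. For $j=l$ the value is one. For $j\ne l$ it is $e_{ij}e_{il}/4$ if the two vectors are parallel and both indices lie in $J$. It is one if neither index lies in $J$ and $\psi(t_{ij})=\pm\psi(t_{il})$. In all other cases it is zero. This proves (9).

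In both constructions the frequencies are linearly independent over $\mathbb Q$. By Weyl's theorem, the distribution of the values of $B^k$ on any interval tends to that of a normalised sum of cosines of independent uniform angles. This law is symmetric, with variance one and fourth moment at most three. Truncation of $B^k$ at $\pm b$ therefore preserves the first limit in (9). By the Cauchy–Schwarz inequality, it changes the integral of either product against a function $\tau$ by at most $4\|\tau\|_1/b$ in the limit.

*Step 3: the gain in likelihood.* Let $\Sigma_i=E_i(\varepsilon_i\varepsilon_i^\top-I)$. Its conditional mean given $t_i$ is zero, and its entries are

$$\Sigma_{i,jl}=\sigma_0^2\,\frac{\partial_j\partial_lf_0(x_i|t_i)}{f_0(x_i|t_i)},$$

where the derivatives are in $x$. Put $U_i=\sum_{l\ge2}R(t_{i1},t_{il})\Sigma_{i,1l}$. Choose $e_{i1}=-1$ if $t_{i1},t_{i2}\in T_1$ and $U_i<0$, and let all other signs be $1$. The variables

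$$V_i=\operatorname{tr}\Sigma_i+\sum_{j\ne l}e_{ij}e_{il}R(t_{ij},t_{il})\Sigma_{i,jl}$$

are independent and identically distributed, with mean

$$v=2E\big\{|U_i|\,1(t_{i1},t_{i2}\in T_1)\big\}.$$

This mean is positive. Indeed, when $t_{i1},t_{i2}\in T_1$, the function $U_if_0$ is the result of applying a nonzero differential operator with constant coefficients to $f_0(\cdot|t_i)$. Its Fourier transform is a nonzero polynomial times a characteristic function, so it does not vanish identically.

The conditional law of $\theta_i$ has a Lebesgue density. We may therefore insert the truncated $B^k$ in (8) and let $k\to\infty$ with $n$ fixed. This gives

$$\sup_{\mathcal M}L_n-L_n(\gamma_0)\ge\frac1n\sum_{i=1}^n\Big[\frac{\eta^2}2\Big\{V_i-\frac{4m^2}bE_i(1+|\varepsilon_i|^2)\Big\}-\eta^3D_i\Big].$$

Choose $b$ large and then $\eta$ small. By the strong law of large numbers there is a constant $\kappa>0$ such that, almost surely,

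$$\liminf\{L_n(\hat\gamma_n)-L_n(\gamma_0)\}\ge\kappa.\tag{10}$$

*Step 4: no such gain near $\mathcal I$.* The normal density and its derivatives in the mean and in $\sigma$ are uniformly bounded. Hence $d(\gamma,\gamma')\le\delta\le1$ implies

$$|f(x|t;\gamma)-f(x|t;\gamma')|\le r(\delta,t):=C\Big[\delta+\sum_j\sup_{\pi\in\Pi}\sup_aE_\pi a\{W(t_j)\}\Big],\tag{11}$$

where $a$ ranges over functions with $0\le a\le1$ and $\int a\,d\rho\le\delta$.

For almost every $s\in T$, the law of $W(s)$ under $\pi_0$ has a Lebesgue density. As $\rho$ is the average of these laws, almost all of them are absolutely continuous with respect to $\rho$. The same then holds under every $\pi\in\Pi$, and uniformly so by compactness. Thus $r(\delta,t)\to0$ as $\delta\to0$ for almost every $t$.

By (6), each $f(x|t;\gamma')$ is continuous on the set where all $\psi(t_j)$ are nonzero. Every $\gamma'\in\mathcal I$ therefore has $f(x|t;\gamma')=f_0(x|t)$ throughout that set, and so almost surely at all sample points. The strong law now gives

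$$\limsup_n\sup_{d(\gamma,\mathcal I)<\delta}\{L_n(\gamma)-L_n(\gamma_0)\}\le E\log\Big\{1+\frac{r(\delta,t_1)}{f_0(x_1|t_1)}\Big\}.$$

By (5) and dominated convergence, the right side is less than $\kappa$ for some $\delta>0$. Together with (10), this shows that $d(\hat\gamma_n,\mathcal I)\ge\delta$ for all large $n$. ■
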